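# Full-Graph and Mini-Batch GNN Training: A Short Convergence Proof from a Contraction Perspective

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Zheng, Su and Wu bound the number of iterations that full-graph and mini-batch training need to fit a one-round ReLU graph neural network (GNN) under the mean square error (MSE). Their proof combines norm bounds, a Hessian estimate, a warm-up phase and a Polyak-Łojasiewicz (PL) inequality. We give a short, self-contained proof that uses none of these. It rests on two facts: 1) the sampled graph only multiplies the population loss by a scalar; 2) a gradient step averages the current weight with a point that is closer to the ground truth by a fixed factor. The proof also gives a stronger result. With a normalized learning rate, $20\log(h/\epsilon)$ iterations bring a GNN of width $h$ to loss $\epsilon^2$, for every graph, batch size and fan-out size.

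## 1 INTRODUCTION

A GNN can be trained on the whole graph at once, or on mini-batches of $b$ training nodes with up to $\beta$ sampled neighbors each. Full-graph training is the extreme choice of the batch size $b$ and the fan-out size $\beta$, so one convergence theorem can cover both approaches.

Liu et al. [6] give such a theorem for one-round ReLU GNNs with Gaussian features on non-regular graphs. It is the main theoretical result behind their findings on batch size and fan-out size. Their proof extends the PL method of Awasthi et al. [1] and follows three graph-dependent quantities through six lemmas.

**Research question.** *How much of this machinery does the convergence theorem need?* Our contributions are as follows.

▹ We factor the loss into one graph-dependent scalar and a sum of single-neuron losses. Changing the batch is then the same as changing the learning rate.

▹ We replace the optimization analysis with one contraction lemma, proved by the triangle inequality. It applies from the first iteration, at any weight norm, and with varying learning rates.

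▹ We recover the theorem of [6] with explicit constants, a smaller iteration count and no degree hypothesis. We also show that the count printed in [6] cannot be read uniformly over very large fan-out sizes, where it falls below one iteration.

The separate generalization bound of [6] is not treated here.

## 2 BACKGROUND AND MOTIVATION

### 2.1 The Convergence Theorem

Let $h$ be the width and $r$ the feature size. Suppose that mini-batches have in-degrees $O(\beta)$ and out-degrees $O(b)$. Theorems 1 and 2 of [6] assert that, with probability at least $1-he^{-cr}$ for an absolute constant $c>0$, the population loss is at most $\epsilon^2$ once

$$T\ \ge\ q\cdot\frac{h^2}{\epsilon^2}\log\frac h\epsilon. \tag{1}$$

For mini-batch training, $q=o(b^{3/2})/\beta^{1/2}$, and the formal statement allows a second logarithmic factor. For full-graph training with $n$ nodes and $n_{\rm train}$ training nodes, $q=o(n_{\rm train})$ in the formal statement and $q=o(n_{\rm train}^{3/2})/n^{1/2}$ in the informal one. The statements leave the learning rate unspecified. A later version [7] states a larger count under the restriction $\beta=O(b^{3/4})$.

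### 2.2 Earlier Analyses

**GNN analyses.** The proof in [6] bounds the iterates, estimates all second derivatives, shows that an initial phase ends, and verifies a PL inequality in three cases. It already extracts a graph scalar from the squared terms of the loss, but treats the cross term separately. Zhang et al. [12] obtain linear convergence for a related one-hidden-layer GNN, using tensor initialization in place of a random start.

**Single-neuron analyses.** Our reduction leads to the well-studied problem of learning one ReLU. The gradient formula that we rederive appears in Tian [9] and Brutzkus and Globerson [4], and rests on the arc-cosine kernel of Cho and Saul [5]. That the angle to the target does not increase is an idea of [4] and of Yehudai and Shamir [11].

The closest argument is that of [11], which combines angle monotonicity with a lower bound on the correlation between the gradient and the error. Its high-probability result concerns gradient flow started at norm at most 2. Its gradient descent result for general inputs takes small steps and starts within distance 1 of the target. Soltanolkotabi [8] proves contraction of the distance after initialization at the origin. Xu and Du [10] treat the harder over-parameterized case in three phases from a small initialization, and use the same initial angle bound $2\pi/3$ as we do. Contraction of a population update toward the truth is also a standard device in the analysis of EM [2].

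**Challenge.** The theorem of [6] requires discrete steps whose effective size changes with the batch, starting at norm about $\sqrt r$. We obtain this directly, with no correlation bound and no discretization error to control.

## 3 PRELIMINARIES

### 3.1 Notation

Consider a simple undirected graph on $n$ nodes with feature matrix $X\in\mathbb R^{n\times r}$. A *batch* consists of $b$ distinct training nodes and a set of sampled neighbors for each. We identify it with its adjacency matrix $A\in\{0,1\}^{b\times n}$. The row sums $d_i^{\rm in}$ and column sums $d_k^{\rm out}$ form the diagonal matrices $D^{\rm in}$ and $D^{\rm out}$. As in [6],

$$\tilde A=(D^{\rm in}+I)^{-1/2}(A+I)(D^{\rm out}+I)^{-1/2},$$

where the middle $I$ gives each batch node a self-loop. Let $\tilde a_i$ be the $i$-th row of $\tilde A$.

The parameters $W\in\mathbb R^{h\times r}$ and the ground truth $W^*$ have rows $w_j$ and $w_j^*$. Write $x_+=\max(x,0)$ and $\sigma(x)=\sqrt2\,x_+$. The population loss on a batch is

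$$L_A(W)=\frac1{2b}\sum_{i=1}^b\mathbb E_X\big\|\sigma(\tilde a_iXW^\top)-\sigma(\tilde a_iXW^{*\top})\big\|^2. \tag{2}$$

Training on batches $A_0,A_1,\dots$ performs the updates

$$W_{t+1}=W_t-\eta_t\nabla L_{A_t}(W_t). \tag{3}$$

These are the loss and the update analyzed in [6, Eqs. (8) and (4)]. In full-graph training, every batch contains all training nodes and all their neighbors, and we call its loss $L^{\rm full}$. In mini-batch training, $L^{\rm mini}=\mathbb E_A L_A$ averages over the sampler, which may be uniform neighbor sampling or any other.

We set

$$\Gamma(A)=\frac1b\sum_{i=1}^b\|\tilde a_i\|^2,\qquad \Gamma_t=\Gamma(A_t).$$

This number is computable from the batch alone. It uses squared row norms, whereas the quantity called $\Gamma$ in [6] uses row sums.

Finally, let $d$ be an upper bound on $\min\{\max_i d_i^{\rm in},\,\max_k d_k^{\rm out}\}$ over all batches. Under the degree hypotheses of [6], we may take $d=O(\min\{b,\beta\})$.

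### 3.2 Assumptions

We use the assumptions of the convergence theorem in [6].

**Assumption 3.1.** The rows of $X$ are independent $N(0,I_r)$ vectors.

**Assumption 3.2.** Every $w_j^*$ is a unit vector.

**Assumption 3.3.** The entries of $W_0$ are independent $N(0,1)$ variables.

## 4 THEORETICAL ANALYSIS

We describe the two steps of the argument and then state the results. Appendix A contains the complete proofs.

**Loss expression on non-regular graphs.** An aggregated feature $\tilde a_iX$ is a standard Gaussian vector scaled by $\|\tilde a_i\|$, and ReLU commutes with positive scaling. Hence $L_A$ is $\Gamma(A)$ times a function that does not involve the graph. Overlaps between neighborhoods play no role, because (2) is a sum of expectations over single nodes.

**Contraction.** Fix a row $w\ne0$ with target $v$. Let $\theta$ be the angle between them and let $\bar w=w/\|w\|$. With $s=\eta_t\Gamma_t$, the update of this row is

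$$w^+=(1-s)\,w+s\,g(w),\qquad g(w)=\Big(1-\frac\theta\pi\Big)v+\frac{\sin\theta}{\pi}\,\bar w. \tag{4}$$

For $s\le1$ all coefficients are nonnegative, so the angle cannot grow. For $\theta\le2\pi/3$, the point $g(w)$ is closer to $v$ than $w$ is, by a factor of $0.95$. Each step therefore multiplies the distance to $v$ by at most $1-s/20$.

### 4.1 Convergence Results

**Theorem 1** (Convergence of Full-graph Training). *Let $\epsilon\in(0,1)$. With probability at least $1-he^{-r/10}$, we have $L^{\rm full}(W_T)\le\epsilon^2$ in each of the following cases:*

- *(a) $\eta_t=1/\Gamma_t$ and $T\ge20\log(h/\epsilon)$;*
- *(b) $\eta_t=\eta\in(0,1]$ and $T\ge\eta^{-1}\min\{10(d+1)\log(13hr/\epsilon^2),\ 1250\,hr^2/\epsilon^2\}$.*

**Theorem 2** (Convergence of Mini-batch Training). *Let $\epsilon\in(0,1)$. With probability at least $1-he^{-r/10}$, we have $L^{\rm mini}(W_T)\le\epsilon^2$ in each of the following cases:*

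- *(a) $\eta_t=1/\Gamma_t$ and $T\ge20\log(h/\epsilon)$;*
- *(b) $\eta_t=\eta\in(0,1]$ and $T\ge10\,\eta^{-1}(d+1)\log(13hr/\epsilon^2)$;*
- *(c) $\eta_t=\eta\in(0,1]$, the batches are independent draws from the sampler, and $T\ge1250\,hr^2/(\eta\epsilon^2)$.*

*In (a) and (b), the sequence of batches is arbitrary, and $L_A(W_T)\le\epsilon^2$ holds for every batch $A$.*

**Takeaway 4.1.** In this model, batch size and fan-out size affect the iterates only through the products $\eta_t\Gamma_t$. Normalizing the learning rate removes their effect entirely.

### 4.2 Discussion

**Discussion 4.1: recovering the original theorem.** Case (a) of each theorem gives (1) with $q=20$. A constant is $o(n_{\rm train})$. It has the form $o(b^{3/2})/\beta^{1/2}$ for every fixed fan-out size, and more generally whenever $\beta=o(b^3)$. Likewise, it has the form $o(n_{\rm train}^{3/2})/n^{1/2}$ whenever $n=o(n_{\rm train}^3)$.

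In the remaining regimes, $\beta=\Omega(b^3)$ and $n=\Omega(n_{\rm train}^3)$, the last two factors tend to zero. Then (1) would eventually allow $T=1$ for any fixed $h$ and $\epsilon$, which Proposition 1 in Appendix A.4 shows to be false at every learning rate. Thus a constant is the smallest order that $q$ can have, and our theorems give (1) in every regime where it is true.

**Discussion 4.2: constant learning rates.** The lemmas of [6] assume a learning rate of at most $1/4$, and the conclusion also holds under this restriction. For $h\ge2$ (in [6], $h$ is the number of classes), Theorems 1(b) and 2(c) give (1) with $q=O(r^2/\eta)$, again independent of the graph, $b$ and $\beta$. Theorem 2(b) gives a linear rate as well.

The count in [6] suppresses its dependence on $r$, which enters through Lemmas 3 and 4 there. Some dependence on $r$ is unavoidable at a fixed $\eta<1$, as Appendix A.4 shows. Case (a) has none.

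## 5 FUTURE WORK

**Empirical gradients.** Like the proof in [6], ours concerns the population update (3). With one fixed draw of the features, overlaps between neighborhoods matter, and a concentration argument would be needed.

**Other models.** The factorization uses Gaussian inputs and homogeneity. It does not directly extend to several rounds of message passing or to the cross entropy loss.

## 6 CONCLUSION

For a one-round ReLU GNN with Gaussian features and MSE, the graph rescales the learning rate and each gradient step contracts toward the ground truth. These two facts prove the convergence of full-graph and mini-batch training together.

## A PROOF FROM SECTION 4

Throughout, $z\sim N(0,I_r)$, $v$ is a unit vector, and $\theta$, $\bar w$ and $g$ are as in (4). Define

$$f_v(w)=\mathbb E\big((w\cdot z)_+-(v\cdot z)_+\big)^2.$$

### A.1 Expressions for Loss and Gradients

**Loss.** By Assumption 3.1, $\tilde a_iX$ has the law of $\|\tilde a_i\|z$. Positive homogeneity of ReLU turns (2) into

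$$L_A(W)=\Gamma(A)\sum_{j=1}^h f_{w_j^*}(w_j). \tag{5}$$

Substitute $x_+=(x+|x|)/2$ in $f_v$. The cross term is odd in $z$, so

$$f_v(w)=\tfrac14\|w-v\|^2+\tfrac14\,\mathbb E\big(|w\cdot z|-|v\cdot z|\big)^2 .$$

The last expectation lies between $0$ and $\|w-v\|^2$. Hence

$$\tfrac14\|w-v\|^2\le f_v(w)\le\tfrac12\|w-v\|^2. \tag{6}$$

**Gradient.** Let $w\ne0$. The integrand of $f_v$ is differentiable at $w$ for almost every $z$, and is locally Lipschitz with constant $O(\|z\|^2)$. We may therefore differentiate under the expectation:

$$\nabla f_v(w)=2\,\mathbb E\big[(w\cdot z)\,z\,\mathbf 1_{w\cdot z>0}\big]-2\,\mathbb E\big[(v\cdot z)\,z\,\mathbf 1_{w\cdot z>0,\ v\cdot z>0}\big].$$

The first term equals $w$, by the symmetry $z\mapsto-z$.

For the second term, take a plane with coordinates in which $v=(1,0)$ and $\bar w=(\cos\theta,\sin\theta)$, adding an unused coordinate if $r=1$. Components of $z$ orthogonal to the plane contribute zero by independence. Within the plane, $z=R(\cos\varphi,\sin\varphi)$, where $\mathbb ER^2=2$ and $\varphi$ is uniform and independent of $R$. The second term is thus

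$$\frac2\pi\int_{\theta-\pi/2}^{\pi/2}\cos\varphi\,(\cos\varphi,\sin\varphi)\,d\varphi=\frac1\pi\big(\pi-\theta+\sin\theta\cos\theta,\ \sin^2\theta\big)=g(w).$$

So $\nabla f_v(w)=w-g(w)$. Together with (5), this shows that each row of (3) follows (4).

### A.2 Lemmas

Let $K_v=\{w\ne0:\theta\le2\pi/3\}$. The first lemma is the whole optimization argument.

**Lemma 1** (Contraction). *Let $w\in K_v$, $s\in[0,1]$ and $w^+=(1-s)w+s\,g(w)$. Then $w^+\in K_v$, and*

$$\|g(w)-v\|\le0.95\min\{1,\|w-v\|\},\qquad\|w^+-v\|\le\Big(1-\frac s{20}\Big)\|w-v\|.$$

*Proof.* The vector $w^+$ is a combination of $\bar w$ and $v$ with nonnegative coefficients, not both zero. Since $\theta<\pi$, it is nonzero and lies in the sector between them. Hence $w^+\in K_v$.

By the triangle inequality and the monotonicity of $\theta+\sin\theta$,

$$\|g(w)-v\|\le\frac{\theta+\sin\theta}\pi\le\frac23+\frac{\sqrt3}{2\pi}<0.95 .$$

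If $\theta\ge\pi/2$, then $\|w-v\|\ge1$, and the first inequality follows. If $\theta<\pi/2$, then $\theta\le\frac\pi2\sin\theta$. Also $\sin\theta\le\|w-v\|$, since $\sin\theta$ is the distance from $v$ to the line spanned by $w$. So

$$\|g(w)-v\|\le\Big(\frac12+\frac1\pi\Big)\|w-v\|\le0.95\,\|w-v\|.$$

The second inequality follows from $\|w^+-v\|\le(1-s)\|w-v\|+s\|g(w)-v\|$. ∎

**Lemma 2** (Initialization). *If $w\sim N(0,I_r)$, then with probability at least $1-0.892^r$ we have $w\in K_v$ and $\|w-v\|\le5\sqrt r$.*

*Proof.* We use the classical volume argument for spherical caps [3]. The probability that $w\notin K_v$ is the fraction of the unit ball on which $x\cdot v<-\|x\|/2$. Every such $x$ satisfies

$$\|x+v/2\|^2\le\|x\|^2-\|x\|/2+1/4\le3/4,$$

so this fraction is at most $(\sqrt3/2)^r$.

Since $\mathbb Ee^{\|w\|^2/4}=2^{r/2}$, Markov's inequality gives $\Pr(\|w\|>4\sqrt r)\le(\sqrt2e^{-4})^r$. Finally, $4\sqrt r+1\le5\sqrt r$ and $\sqrt3/2+\sqrt2e^{-4}<0.892$. ∎

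**Lemma 3** (Graph scalar). *Every batch satisfies $1/(d+1)\le\Gamma(A)\le1$.*

*Proof.* The nonzero entries of $\tilde A$ have squares $1/\big((d_i^{\rm in}+1)(d_k^{\rm out}+1)\big)$, and $b\,\Gamma(A)$ is the sum of these squares. Row $i$ has $d_i^{\rm in}+1$ nonzero entries, so each of the $b$ rows contributes between $1/(1+\max_kd_k^{\rm out})$ and $1$. The column of a batch node $k$ has $d_k^{\rm out}+1$ nonzero entries, so each of these $b$ columns contributes at least $1/(1+\max_id_i^{\rm in})$. ∎

### A.3 Convergence Results

**Proof of Theorem 2.** Outside an event of probability at most $h\cdot0.892^r$, every row of $W_0$ satisfies the conclusion of Lemma 2. We assume this from now on. In all three cases $\eta_t\Gamma_t\in(0,1]$ by Lemma 3, so Lemma 1 applies to every row at every step.

*(a)* Here each step is $w^+=g(w)$. By Lemma 1, after $T\ge1$ steps each row is within $0.95^T\le e^{-T/20}\le\epsilon/h$ of its target. By (5) and (6), $L_A(W_T)\le\epsilon^2$ for every batch $A$.

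For a constant learning rate, put $P=\prod_{t<T}(1-\eta\Gamma_t/20)\in(0,1]$. Each row ends within $5\sqrt r\,P$ of its target, so (5) and (6) give

$$L_A(W_T)\le12.5\,hr\,\Gamma(A)\,P^2\quad\text{for every batch }A. \tag{7}$$

*(b)* By Lemma 3, $\Gamma(A)\le1$ and $P^2\le e^{-\eta T/(10(d+1))}\le\epsilon^2/(13hr)$. Now apply (7).

*(c)* Let $\bar\Gamma=\mathbb E_A\Gamma(A)$ and $x=\eta\bar\Gamma T/(100r)$. By independence, $\mathbb EP=(1-\eta\bar\Gamma/20)^T\le e^{-5rx}$. By Markov's inequality, $P\le e^{5r(1-x)}$ outside an event of probability at most $e^{-5r}$. In that case

$$P^2\le P^{1/(5r)}\le e^{1-x}\le1/x .$$

Averaging (7) over $A$ gives $L^{\rm mini}(W_T)\le12.5\,hr\,\bar\Gamma/x=1250\,hr^2/(\eta T)\le\epsilon^2$.

In every case, the failure probability is at most $h\cdot0.892^r+e^{-5r}\le h\cdot0.9^r\le he^{-r/10}$. ∎

**Proof of Theorem 1.** Apply Theorem 2 to the sampler that always returns the full batch. ∎

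### A.4 Discussions

This subsection justifies the two limitations stated in Section 4.2. The convergence proof does not use it.

Let $G_{b,\beta}$ consist of $b$ disjoint stars with $\beta$ leaves each, and take the centers as the training nodes. Thus $n_{\rm train}=b$ and $n=b(\beta+1)$. Mini-batch training with sizes $b$ and $\beta$ coincides with full-graph training, and we write $L$ for the common loss. Centers have out-degree $0$ and leaves have out-degree $1$, so $\Gamma=(1+\beta/2)/(1+\beta)\ge1/2$. If $w$ is the first row of $W$ and $v=w_1^*$, then (5) and (6) give

$$L(W)\ge\tfrac18\|w-v\|^2. \tag{8}$$

**Proposition 1.** *Fix $h\ge1$ and $r\ge2$. There is an $\epsilon\in(0,1)$, independent of $b$ and $\beta$, with the following property. On $G_{b,\beta}$, with probability at least $1/2$, we have $L(W_1)>\epsilon^2$ for every learning rate.*

*Proof.* Let $w$ be the first row of $W_0$. After one step it lies on the line $\ell=\{(1-s)w+s\,g(w):s\in\mathbb R\}$, which does not depend on the graph.

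Almost surely $\bar w$ and $v$ are linearly independent. Comparing coefficients in (4), $v\in\ell$ then forces $s=\pi/(\pi-\theta)$ and $\|w\|=\sin\theta/\theta$. This has probability zero, because $\|w\|$ has a density and is independent of $\theta$.

Hence $\delta=\operatorname{dist}(v,\ell)>0$ almost surely. Choose $\epsilon$ with $\Pr(\delta^2>8\epsilon^2)\ge1/2$ and apply (8). ∎

Taking $r$ so large that $he^{-cr}<1/2$ shows that (1) fails for any factor $q$ tending to zero along these graphs.

**Dependence on the feature size.** Fix $\eta<1$. By (4), each step multiplies the component $w^\perp$ of the first row orthogonal to $v$ by a scalar that is at least $1-\eta$. On $G_{b,\beta}$, (8) therefore gives $L(W_T)\ge\frac18(1-\eta)^{2T}\|w^\perp\|^2$, where $w^\perp$ is taken at initialization. Since $\|w^\perp\|^2$ is chi-squared with $r-1$ degrees of freedom, reaching a fixed loss with probability at least $1/2$ takes $\Omega(\log r)$ iterations.
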